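\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm, amsfonts}
\usepackage{tikz}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Square-Root Law for Adversarial Purification via Rate-Distortion Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial purification aims to make every accurate classifier robust by means of one preprocessor, designed without labels. We determine how far this falls short of optimal robust learning against the same attacker. For any data distribution on a finite alphabet, any convex perturbation constraint, and any $\delta>0$, one purifier achieves robust error $O(\delta+\sqrt{R\delta})$ for all tasks with optimal robust error at most $\delta$ and all classifiers with clean error at most $\delta$. Here $R$ is the rate-distortion function of the unlabeled data at the attacker's budget. The purifier is found by solving a finite sequence of maximum conditional entropy problems. The bound is tight up to a factor of order $\sqrt{\log(1/\delta)}$, already for $\ell_\infty$ perturbations and even with majority voting. For a restricted family of classifiers, a dual dimension $\kappa$ replaces $R$, and the worst-case error is exactly of order $\min\{1,\sqrt{\kappa\delta}\}$.
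\end{abstract}

\section{Introduction}

Small perturbations of the input can defeat accurate classifiers~\cite{szegedy}, and the standard remedy is to train against the worst-case perturbation~\cite{madry}. Wang, Aeron, Rakin, Koike-Akino, and Moulin~\cite{wang} identified the ideal outcome of this approach. For a convex set of attacks that turn an input $X$ with label $Y$ into $Z$, they showed that
\begin{align*}
\min_q \max_{P_{Z|X,Y}} \E[-\log q(Y|Z)] = \max_{P_{Z|X,Y}} H(Y|Z).
\end{align*}
The right side is a privacy-utility tradeoff problem~\cite{calmon}, which becomes the rate-distortion problem when $Y=X$.

This game must be solved again for every new task. \emph{Adversarial purification} attempts to pay for robustness only once: a randomized map, built from unlabeled data, converts $Z$ into a clean-looking input for any ordinary classifier~\cite{defensegan,denoised,diffpure,free,densepure}. Particular purifiers have been broken or weakened by stronger attacks~\cite{athalye,leekim}. These attacks leave open what an ideal purifier could do.

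We show that the answer is governed by the label-free case of the problem above, namely the rate-distortion function $R$ of $X$ at the attacker's budget. Consider all tasks whose optimal robust error is at most $\delta$, and all classifiers whose clean error is at most $\delta$. Let $\Delta(R,\delta)$ be the robust error that the best purifier guarantees for all of them, for the worst data distribution and perturbation constraint of rate at most $R$. For $R\ge1$ and small $\delta$, we prove that
\begin{align*}
\frac{1}{800}\min\Bigg\{1,\sqrt{\frac{R\delta}{\log(1/\delta)}}\Bigg\}
\le \Delta(R,\delta)\le 18\sqrt{R\delta}.
\end{align*}
The purifier and the optimal classifier face the same attacker, with no slack in the perturbation budget.

The upper bound, Theorem~\ref{thm:achieve}, requires no norm, margin, or smoothness. It applies equally to $\ell_p$ balls, patches, word substitutions, and expected distortion constraints. Its construction starts from an optimal lossy encoder and repeatedly plays the game of~\cite{wang}, with the encoder's own output as the label. The lower bound, Theorem~\ref{thm:converse}, uses $\ell_\infty$ perturbations. In dimension $d$, it gives tasks with optimal robust error $O((\log d)/d)$, on one of which any given purifier has constant robust error. Theorem~\ref{thm:family} treats restricted families of classifiers, such as linear heads on a fixed embedding, and has no logarithmic gap.

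The closest earlier work concerns robust representations. The worst-case loss of mutual information of an encoder is proposed as a training criterion in~\cite{zhu}. Downstream robust loss is bounded by clean loss plus a label-free regularizer in~\cite{nguyen}, and robust features are built from a graph Laplacian in~\cite{garg}. To our knowledge, no earlier result shows that one stable encoder can retain \emph{every} robustly solvable task for arbitrary data and perturbations, or determines the cost of doing so. Guarantees for smoothing and diffusion are compared with ours in Appendix~\ref{sec:diffs}.

Our proofs borrow several familiar devices. These are the entropy increment argument for regularity lemmas~\cite{tao}, the factor of two for posterior sampling~\cite{coverhart,hks}, and the notion of a backdoor trigger~\cite{badnets}.

\begin{figure}
\centering
\begin{tikzpicture}[box/.style={rectangle,draw,thick,align=center,font=\scriptsize}]
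\node (x) at (0,0) {\scriptsize $(X,Y)$};
\node[box] (a) at (1.4,0) {attack};
\node[box] (q) at (3.1,0) {robust\\encoder};
\node[box] (b) at (5.0,0) {posterior\\sampler};
\node[box,dashed] (f) at (7.0,0) {any\\classifier};
\draw[->,thick] (x)--(a);
\draw[->,thick] (a)--node[above]{\scriptsize $Z$}(q);
\draw[->,thick] (q)--node[above]{\scriptsize $V$}(b);
\draw[->,thick] (b)--node[above]{\scriptsize $X'$}(f);
\end{tikzpicture}
\caption{The purifier of Theorem~\ref{thm:achieve} is the channel from $Z$ to $X'$. It is fixed before the task, the classifier, and the attack are chosen.}
\label{fig:purifier}
\end{figure}

\textbf{Notation:}
Alphabets are finite unless stated otherwise, and $\mc{P(Y|X)}$ is the set of channels from $\mc X$ to $\mc Y$. Logarithms are natural, $h_2$ is the binary entropy function, and $[n]:=\{1,\ldots,n\}$.

\section{Robust Learning and Purification}

Fix a data distribution $\mu$ on $\mc X$. A perturbation constraint is a nonempty, closed, convex set $\mc D$ of distributions of $(X,Z)\in\mc X\times\mc Z$, each with $X\sim\mu$. For a distortion function $\rho$ and a budget $\epsilon$, the main examples are the maximum distortion constraint $\Pr[\rho(X,Z)\le\epsilon]=1$ and the expected distortion constraint $\E[\rho(X,Z)]\le\epsilon$.

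\subsection{Optimal Robust Learning}

A \emph{task} is a channel $P_{Y|X}$ into any finite label set $\mc Y$. An \emph{attack} is a channel $P_{Z|X,Y}$ for which the law of $(X,Z)$ belongs to $\mc D$. The robust error and robust cross-entropy of a decision rule $q\in\mc{P(Y|Z)}$ are
\begin{align*}
\err(q)&:=\max_{P_{Z|X,Y}}\E[1-q(Y|Z)],\\
\mc L(q)&:=\max_{P_{Z|X,Y}}\E[-\log q(Y|Z)].
\end{align*}
Thus the attacker knows the label and the rule, but not the rule's internal randomness. We denote the optimal values for the task by $\delta^*:=\min_q\err(q)$ and $h^*:=\min_q\mc L(q)$. The latter is given by the following result, which has antecedents in~\cite{grunwald,farnia}.

\begin{lemma}[{minimax theorem~\cite[Thm.~1]{wang}}]\label{lem:minimax}
For any nonempty, closed, convex set $\mc C$ of distributions of $(Z,Y)$ on finite alphabets,
\begin{align*}
\min_{q\in\mc{P(Y|Z)}}\max_{\mc C}\E[-\log q(Y|Z)]=\max_{\mc C}H(Y|Z),
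\end{align*}
and the minimum is attained.
\end{lemma}

\subsection{Purification}

A \emph{classifier} is a channel $f\in\mc{P(Y|X)}$, with clean error $\eta(f):=\E[1-f(Y|X)]$. A \emph{purifier} is a channel $\Pi\in\mc{P(X|Z)}$. Together they form the decision rule
\begin{align*}
(f\circ\Pi)(y|z):=\sum_{x'}\Pi(x'|z)f(y|x').
\end{align*}
The purifier may depend on $\mu$ and $\mc D$, but not on the task or on $f$.

Defenses often purify many times and take a vote. We call the deterministic rule that outputs a most likely label of $(f\circ\Pi)(\cdot|z)$ the \emph{voting rule}. When it errs, the true label has probability at most $1/2$, so its robust error is at most $2\err(f\circ\Pi)$.

\section{The Rate-Distortion Problem}

The perturbation constraint also defines a lossy compression problem, whose value is
\begin{align}\label{eqn:rate}
R:=\min_{P_{X,Z}\in\mc D}I(X;Z).
\end{align}
For a distortion constraint, this is the rate-distortion function of $\mu$ at $\epsilon$.

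\subsection{Adversarial Formulation of Encoding}

Let $K\in\mc{P(V|X)}$ be an encoder for clean data. We measure how well it can be imitated from perturbed data by
\begin{align}\label{eqn:gamma}
\gamma(K):=\min_{Q\in\mc{P(V|Z)}}\max_{\mc D}
\E\big[\KL\big(K(\cdot|X)\,\|\,Q(\cdot|Z)\big)\big].
\end{align}
This is a robust learning problem in which the code $V$ serves as the label.

\begin{lemma}\label{lem:self}
With $(X,Z,V)\sim P_{X,Z}(x,z)K(v|x)$, we have
\begin{align}\label{eqn:self}
\gamma(K)&=\max_{\mc D}H(V|Z)-H(V|X)\\
&=I(X;V)-\min_{\mc D}I(Z;V).\nonumber
\end{align}
\end{lemma}
\begin{proof}
The objective in~\eqref{eqn:gamma} equals $\E[-\log Q(V|Z)]-H(V|X)$. As $P_{X,Z}$ ranges over $\mc D$, the law of $(X,V)$ is fixed, and the laws of $(Z,V)$ form a closed, convex set. Apply Lemma~\ref{lem:minimax} to this set.
\end{proof}

\section{Main Results -- A Square-Root Law for Purification}

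One purifier serves all tasks and all classifiers, at a cost set by the rate in~\eqref{eqn:rate}.

\begin{theorem}\label{thm:achieve}
For any $\mu$, $\mc D$, and integer $t\ge1$, there is a purifier $\Pi$ such that, for every task and every classifier $f$,
\begin{align}\label{eqn:main}
\sqrt{\err(f\circ\Pi)}\le\sqrt{\eta(f)+4t\delta^*}+\sqrt{R/t}.
\end{align}
Further, for every task with $p:=2t\delta^*\le1/2$, the clean posterior satisfies
\begin{align}\label{eqn:main-ce}
\mc L(P_{Y|X}\circ\Pi)\le h_2(p)+p\log|\mc Y|+R/t.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:achieve}.
\end{proof}

The purifier, shown in Figure~\ref{fig:purifier}, is constructed as follows. Set $\mc V:=\mc Z$, and let $K_0$ be the channel of a minimizer of~\eqref{eqn:rate}. For $k=0,\ldots,t-1$, let $P_k\in\mc D$ solve the maximum conditional entropy problem~\eqref{eqn:self} for $K_k$, and define
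\begin{align}\label{eqn:update}
K_{k+1}(v|x):=\sum_{z,x'}P_k(z|x)\,P_k(x'|z)\,K_k(v|x').
\end{align}
In words, the new encoder attacks its own input, draws a clean input from the posterior, and applies the old encoder. Choose the $k<t$ with the smallest $\gamma(K_k)$, and let $Q$ attain~\eqref{eqn:gamma} for it. Given $z$, the purifier draws $V\sim Q(\cdot|z)$, and then draws $X'$ from the posterior of $X$ given $V$ under $\mu(x)K_k(v|x)$.

The two terms involving $t$ in~\eqref{eqn:main} have a simple origin. An attack that disturbs the encoder by $\gamma$ also removes at least $\gamma$ nats from it in~\eqref{eqn:update}, and there are only $R$ nats to remove. Meanwhile, each round changes the label of any task with probability at most $2\delta^*$.

Balancing these terms gives a square root. The next result shows that no purifier avoids it.

\begin{theorem}\label{thm:converse}
Let $L\ge42$ be an integer, $s\in(0,1]$, and $d:=1+L\lceil2\log_2L\rceil$. Let $\mc X=\mc Z=\{-2,\ldots,2\}^d$, with the constraint $\|X-Z\|_\infty\le1$. There is a distribution $\mu$ with
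\begin{align*}
R\le h_2(s)+s(d-1)\log2
\end{align*}
such that, for every purifier $\Pi$, some $f:\mc X\to\{0,1\}$ has the following properties on the task $Y=f(X)$:
\begin{align*}
\eta(f)=0,\qquad\delta^*\le\frac{14s}{L},\qquad\err(f\circ\Pi)\ge\frac{s}{64}.
\end{align*}
Further, the voting rule has robust error at least $s/32$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:converse}.
\end{proof}

To combine the two theorems, define
\begin{align*}
\Delta(R_0,\delta):=\sup_{(\mu,\mc D):\,R\le R_0}\ \inf_\Pi\
\sup_{\substack{P_{Y|X}:\,\delta^*\le\delta\\ f:\,\eta(f)\le\delta}}\err(f\circ\Pi),
\end{align*}
where the suprema range over all finite alphabets.

\begin{corollary}\label{cor:law}
For all $R_0\ge1$ and $0<\delta\le10^{-5}$,
\begin{align*}
\frac{1}{800}\min\Bigg\{1,\sqrt{\frac{R_0\delta}{\log(1/\delta)}}\Bigg\}
\le\Delta(R_0,\delta)\le18\sqrt{R_0\delta}.
\end{align*}
\end{corollary}
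\begin{proof}
Squaring~\eqref{eqn:main} gives
\begin{align}\label{eqn:linear}
\err(f\circ\Pi)\le2\eta(f)+8t\delta^*+2R/t.
\end{align}
With $t=\lceil\frac12\sqrt{R_0/\delta}\,\rceil$, this is at most $10\delta+8\sqrt{R_0\delta}$, which yields the upper bound.

For the lower bound, apply Theorem~\ref{thm:converse} with
\begin{align*}
s=\min\Bigg\{1,\sqrt{\frac{R_0\delta}{150\log(1/\delta)}}\Bigg\},\qquad
L=\Big\lceil\frac{14s}{\delta}\Big\rceil.
\end{align*}
Since $1350\,\delta\log(1/\delta)\le1$, we have $s\ge3\delta$, and so $42\le L\le15s/\delta$. Also, $\lceil2\log_2L\rceil\log2\le\log(450/\delta^2)\le3\log(1/\delta)$. Hence,
\begin{align*}
R\le\log2+\frac{45s^2\log(1/\delta)}{\delta}\le\log2+0.3R_0\le R_0.
\end{align*}
Finally, $\delta^*\le\delta$ and $64\sqrt{150}<800$.
\end{proof}

The law carries over to cross-entropy. We always have $\err(q)\le\mc L(q)$, and for binary tasks Fano's inequality gives $\delta^*\le h^*\le h_2(\delta^*)$. Thus, by~\eqref{eqn:main-ce} and Theorem~\ref{thm:converse}, purifying the clean posterior on all binary tasks with $h^*\le h\le 1/R$ has worst-case loss $\sqrt{Rh}$, up to logarithmic factors, for $R\ge1$.

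\subsection{Restricted Families of Classifiers}

Suppose that the downstream classifier is known to lie in a family $\mc H$ of functions $\mc X\to\mc Y$. Then the rate can be replaced by the number of members of $\mc H$ that can vary independently.

\begin{definition}
The \emph{dual dimension} of $\mc H$ is the largest $n$ for which there are $f_1,\ldots,f_n\in\mc H$ and $y_1,\ldots,y_n\in\mc Y$ such that $(\mathbf 1[f_j(x)\ne y_j])_{j\in[n]}$ takes all $2^n$ values as $x$ ranges over $\mc X$.
\end{definition}

This is the graph dimension of the dual class, and for binary labels it is the dual VC dimension. For affine threshold functions of a fixed embedding into $\mathbb R^D$, it is at most $D+1$, whatever the input dimension.

\begin{theorem}\label{thm:family}
Let $\kappa\ge2$ be an integer and $\delta\in(0,1]$. Evaluate each $f\in\mc H$ on the task $Y=f(X)$, and let $\delta^*(f)$ be the optimal robust error of that task.

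(a) For any $\mu$, $\mc D$, and $\mc H$ of dual dimension at most $\kappa$, there is a purifier such that every $f\in\mc H$ with $\delta^*(f)\le\delta$ has
\begin{align*}
\err(f\circ\Pi)\le C\sqrt{\kappa\delta},
\end{align*}
where $C$ is an absolute constant.

(b) There are $\mu$, a maximum distortion constraint, and $\mc H$ of dual dimension at most $\kappa$, with $\delta^*(f)\le\delta$ for all $f\in\mc H$, such that every purifier has
\begin{align*}
\max_{f\in\mc H}\err(f\circ\Pi)\ge\tfrac1{14}\min\{1,\sqrt{\kappa\delta}\}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:family}.
\end{proof}

Part (a) also covers arbitrary tasks. If $f$ has clean error $\eta$ on a task with optimum $\delta^*$, then a union bound gives $\delta^*(f)\le\eta+\delta^*$. Whenever $\eta+\delta^*\le\delta$, the robust error of $f\circ\Pi$ on that task is therefore at most $\eta+C\sqrt{\kappa\delta}$.

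\section{Implications of the Main Results}

\subsection{Necessity of Stochastic Purification}

Theorem~\ref{thm:achieve} has no analogue for deterministic purifiers. Let $\mu$ be uniform on $\mc X=\mc Z=[n]$, allow every perturbation, and let the label be constant. Then $R=\delta^*=0$, and~\eqref{eqn:main} gives $\err(f\circ\Pi)\le\eta(f)$. For a deterministic $\Pi$, however, the classifier that is wrong only at $\Pi(1)$ has clean error $1/n$, while the attack $Z=1$ always defeats it.

\subsection{Tradeoff between Error Amplification and Error Floor}

For classifiers with no clean error,~\eqref{eqn:linear} has the form $a\delta^*+b$, with amplification $a=8t$ and floor $b=2R/t$. Their product is $16R$ for every $t$. Conversely, suppose that a guarantee of this form is attainable for all $(\mu,\mc D)$ of rate at most $R_0\ge1$, with $0<b<1/1600$ and $b/a\le10^{-5}$. The example in Corollary~\ref{cor:law}, at $\delta=b/a$, then gives
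\begin{align*}
ab=\Omega\big(R_0/\log(a/b)\big).
\end{align*}
In particular, no finite amplification removes the floor, even for data of rate one nat.

\subsection{Dependence on the Dimension}

For data in $[0,1]^d$ under $\ell_\infty$ perturbations, scalar quantization gives $R\le d\log\lceil1/(2\epsilon)\rceil$. The dependence on the scale of the data can be removed, because the construction pays only for the information that it discards.

\begin{corollary}\label{cor:dim}
Let $\mu$ have finite support in $\mathbb R^d$, and allow any $Z\in\mathbb R^d$ with $\|X-Z\|\le\epsilon$, for an arbitrary norm. Then Theorem~\ref{thm:achieve} holds with $d\log(4t+3)$ in place of $R$. Hence, for $0<\delta\le1/2$, one purifier achieves
\begin{align*}
\err(f\circ\Pi)\le2\eta(f)+O\big(\sqrt{d\delta\log(1/\delta)}\big)
\end{align*}
on all tasks with $\delta^*\le\delta$. For the $\ell_\infty$ norm and $d\ge2\lceil\log_2(4/\delta^2)\rceil$, there is a $\mu$ for which every purifier has
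\begin{align*}
\err(f\circ\Pi)=\Omega\big(\min\{1,\sqrt{d\delta/\log(1/\delta)}\}\big)
\end{align*}
for some task with $\delta^*\le\delta$ and some $f$ with $\eta(f)=0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{sec:dim}.
\end{proof}

Up to logarithms, $\delta^*=1/d$ is thus the threshold below which $\ell_\infty$ robustness can always be obtained by purification. Above it, knowledge of the task can be indispensable, even given the exact data distribution and unlimited computation.

\subsection{Frozen Encoders, Augmentation, and Privacy}

The converse extends to other task-independent defenses. Suppose that training inputs pass through a fixed channel $K$, such as a frozen encoder or an augmentation, and that test inputs pass through a fixed channel $Q$. Ideal cross-entropy training returns the posterior $P_{Y|V}$, so the prediction is $\sum_vQ(v|z)P_{Y|V}(\cdot|v)$. This equals $P_{Y|X}\circ\Pi$, where $\Pi$ is $Q$ followed by $P_{X|V}$, with the prior used at values $v$ that never occur in training. Theorem~\ref{thm:converse} therefore applies to every such pipeline, and Theorem~\ref{thm:achieve} provides one that is nearly optimal in the worst case.

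There is also a consequence for privacy. By~\eqref{eqn:elbo} below, the output $V$ of the selected encoder $K_k$ satisfies $H(Y|V)\ge h^*-R/t$ for every secret $Y$. For a metric distortion, its distortion is at most $(2t-1)\epsilon$. At this larger budget, one release comes within $R/t$ nats of the best budget-$\epsilon$ mechanism designed for each secret separately.

Three questions remain open. We have not closed the factor $\sqrt{\log(1/\delta)}$ in Corollary~\ref{cor:law}. Our lower bounds use the $\ell_\infty$ norm, and a better law may hold for $\ell_2$. Finally, as in~\cite{wang}, we take $\mu$ as known and optimize over all channels, so we make no claim of statistical or computational efficiency in high dimensions.

\appendices

\section{Proof of Theorem~\ref{thm:achieve}}\label{sec:achieve}

\begin{proof}
We analyze the construction given after the theorem. Conditional distributions given values of probability zero may be fixed arbitrarily.

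\emph{Step 1: some encoder is stable.}
Let $I_k$ be the value of $I(X;V)$ under $\mu(x)K_k(v|x)$, so that $I_0=R$. The update~\eqref{eqn:update} describes a Markov chain $X\to Z\to X'\to V$ in which $(X',Z)\sim P_k$ and $V\sim K_k(\cdot|X')$. By data processing, Lemma~\ref{lem:self}, and the optimality of $P_k$,
\begin{align*}
I_{k+1}=I(X;V)\le I(Z;V)=I_k-\gamma(K_k).
\end{align*}
Summing over $k<t$ shows that the selected encoder $K:=K_k$ satisfies
\begin{align}\label{eqn:telescope}
\gamma(K)\le(R-I_t)/t\le R/t.
\end{align}

\emph{Step 2: this encoder retains every robust task.}
Fix a task, and let $q^*$ attain $\delta^*$. Unrolling~\eqref{eqn:update} realizes $K$ as a Markov chain
\begin{align}\label{eqn:chain}
X=X_0\to Z_1\to X_1\to\cdots\to Z_k\to X_k\to V.
\end{align}
Each $X_j$ has law $\mu$, and the laws of $(X_{j-1},Z_j)$, $(X_j,Z_j)$, and $(X_k,V)$ all belong to $\mc D$. Given the chain, independently draw $Y_j\sim P_{Y|X}(\cdot|X_j)$, $G_j\sim q^*(\cdot|Z_j)$, and $G\sim q^*(\cdot|V)$.

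Each $Z_j$ is an attack on both of its neighbors, and $V$ is an attack on $X_k$. Hence, each of the events $G_j\ne Y_{j-1}$, $G_j\ne Y_j$, and $G\ne Y_k$ has probability at most $\delta^*$. If none occurs, then $G=Y_0$. Thus, under $\mu(x)P_{Y|X}(y|x)K(v|x)$,
\begin{align}\label{eqn:retain}
\E[1-q^*(Y|V)]\le(2k+1)\delta^*\le2t\delta^*.
\end{align}

\emph{Step 3: robust error.}
Fix a classifier $f$ and an attack. We compare two laws for $(X,Y,Z,V,X',\hat Y)$. In both, $(X,Y,Z)$ follows the attack, $X'$ is drawn from the posterior given $V$, and $\hat Y\sim f(\cdot|X')$. Under the actual law $\mathbb Q$, we draw $V\sim Q(\cdot|Z)$. Under the reference law $\mathbb P$, we draw $V\sim K(\cdot|X)$. The chain rule gives
\begin{align}\label{eqn:kl}
\KL(\mathbb P\|\mathbb Q)=\E\big[\KL\big(K(\cdot|X)\|Q(\cdot|Z)\big)\big]\le\gamma(K).
\end{align}
This holds even when the attack uses the label, since the expectation depends only on the law of $(X,Z)$.

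Under $\mathbb P$, additionally draw $Y'\sim P_{Y|X}(\cdot|X')$ and $G\sim q^*(\cdot|V)$. Then $(X',Y',V)$ has the same law as $(X,Y,V)$, so~\eqref{eqn:retain} yields
\begin{align*}
\mathbb P[\hat Y\ne Y]
&\le\mathbb P[\hat Y\ne Y']+\mathbb P[Y'\ne G]+\mathbb P[G\ne Y]\\
&\le\eta(f)+4t\delta^*.
\end{align*}
For any event $A$, the triangle inequality and the bound on Hellinger distance by relative entropy give
\begin{align*}
\sqrt{\mathbb Q(A)}-\sqrt{\mathbb P(A)}
\le\big\|\sqrt{\mathbb Q}-\sqrt{\mathbb P}\big\|_2
\le\sqrt{\KL(\mathbb P\|\mathbb Q)}.
\end{align*}
Taking $A=\{\hat Y\ne Y\}$ and using~\eqref{eqn:telescope} and~\eqref{eqn:kl} proves~\eqref{eqn:main}.

\emph{Step 4: cross-entropy.}
Let $P_{Y|V}$ be the posterior under $\mathbb P$. The rule $q:=P_{Y|X}\circ\Pi$ is given by $q(y|z)=\sum_vQ(v|z)P_{Y|V}(y|v)$. For any $x$, Jensen's inequality gives
\begin{align*}
-\log q(y|z)\le{}&\KL\big(K(\cdot|x)\|Q(\cdot|z)\big)\\
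&-\sum_vK(v|x)\log P_{Y|V}(y|v).
\end{align*}
Averaging under an arbitrary attack, we obtain
\begin{align}\label{eqn:elbo}
h^*\le\mc L(q)\le H(Y|V)+R/t.
\end{align}
Fano's inequality and~\eqref{eqn:retain} now give~\eqref{eqn:main-ce}.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

The data will have a few blank blocks, in which the attacker can write triggers. The purifier must erase these blocks and keep the one that determines the label, but it cannot tell them apart.

\begin{proof}
Let $b:=\lceil2\log_2L\rceil$ and $\Sigma:=\{-1,1\}^b$, so that $|\Sigma|\ge L^2$. Write an input as $(x_0,x_1,\ldots,x_L)$, with one coordinate $x_0$ and $L$ blocks of $b$ coordinates.

\emph{The data.}
With probability $1-s$, let $X=(-2,0,\ldots,0)$. Otherwise, call $X$ \emph{active} and generate it as follows. Draw a uniform $A\in\Sigma^L$ and an independent uniform subset $B\subset[L]$ of size $7$. Set $X_0=2$, $X_j=2A_j$ for $j\notin B$, and $X_j=0$ for $j\in B$.

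Reproducing an active input by $(1,A)$, and the inactive input by itself, meets the distortion constraint. This reproduction has entropy $h_2(s)+sLb\log2$, which bounds $R$.

\emph{The tasks.}
For $i\in[L]$, $S\subset\Sigma$, and triggers $c_1,\ldots,c_7\in\Sigma$, let $f(x)=1$ if and only if
\begin{align*}
x_0=2,\qquad x_i/2\in S,\qquad x_j\ne2c_l\ \text{ for all }j\in[L],\,l\in[7].
\end{align*}
Consider the rule that outputs $1$ exactly when $z_0>0$ and $\operatorname{sign}(z_i)\in S$. No attack changes the sign of a nonzero coordinate. Hence, this rule can err only if $X$ is active and either $i\in B$ or some $A_j$ is a trigger. Therefore,
\begin{align*}
\delta^*\le s\big(7/L+7L/|\Sigma|\big)\le14s/L.
\end{align*}

\emph{The attack.}
Choose the task at random, independently of the data. Let $i,c_1,\ldots,c_7$ be independent and uniform, and let $S$ contain each element of $\Sigma$ independently with probability $1/8$. The attack leaves the inactive input unchanged. From here on, we condition on $X$ being active.

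Let $A'$ be $A$ with the blocks in $B$ replaced, in order, by $c_1,\ldots,c_7$. The attack outputs $Z=(1,A')$, which is a function of $X$ and the task, and is within distance $1$ of $X$. Given $(B,i,S)$, the word $A'$ is uniform. Hence, for $X'\sim\Pi(\cdot|Z)$, the pair $(A',X')$ is independent of $(B,i,S)$.

Let $F$ be the event that $i\notin B$ and $A'_i\in S$. Let $N$ be the event that a block of $A'$ outside $B$ equals one inside $B$. Given $(A',B,i)$, we have $A'_i\in S$ with probability $1/8$, and so
\begin{align}\label{eqn:events}
\Pr[F]=\frac18\Big(1-\frac7L\Big),\qquad\Pr[F\cap N]\le\frac18\cdot\frac7L.
\end{align}
On $F\setminus N$, the true label is $1$.

\emph{The purifier's error.}
Let $J:=\{j\in[L]:X'_j=2A'_j\}$ be the set of blocks that the purifier keeps. The event $f(X')=1$ requires $J\cap B=\varnothing$ and $X'_i/2\in S$. Condition on $(A',X')$ and on $F$, so that $(B,i)$ is uniform subject to $i\notin B$. There are two ways to have $f(X')=1$.
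\begin{itemize}
\item If $i\in J$, then $i$ must be the only element of $B\cup\{i\}$ in $J$. Given this set of eight indices, $i$ is uniform on it, so this has probability at most $1/8$.
\item If $i\notin J$, then $X'_i/2$ must be an element of $S$ other than $A'_i$. This also has probability at most $1/8$.
\end{itemize}
Thus, the score $\sigma:=(f\circ\Pi)(1|Z)$ satisfies $\E[\sigma|F]\le1/4$, and Markov's inequality gives $\Pr[\sigma<1/2\,|\,F]\ge1/2$. By~\eqref{eqn:events} and $L\ge42$,
\begin{align*}
\Pr[Y=1,\ \sigma<1/2]\ge\frac18\Big(\frac12-\frac{21}{2L}\Big)\ge\frac1{32}.
\end{align*}
Removing the conditioning on activity multiplies this by $s$. Some fixed task attains at least the average, and for that task the voting rule has robust error at least $s/32$, while $\err(f\circ\Pi)\ge s/64$.
\end{proof}

\section{Proof of Theorem~\ref{thm:family}}\label{sec:family}

We exchange the roles of inputs and classifiers, and use the following result from learning theory.

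\begin{lemma}[majority of three~\cite{maj3}]\label{lem:maj}
There is an absolute constant $c$ with the following property. Fix a binary class of VC dimension at most $\kappa$, a target in the class, a distribution on its domain, and any rule that maps a labeled sample to a consistent member of the class. The majority of the rule's outputs on three independent samples of size $n$ has expected error at most $c\kappa/n$.
\end{lemma}

\begin{proof}[Proof of (a)]
Discard all $f$ with $\delta^*(f)>\delta$, and let $q_f$ be an optimal robust rule for each remaining $f$. The error probability is bilinear in $\Pi$ and in the joint law of the classifier, $X$, and $Z$. By von Neumann's minimax theorem, it suffices to find a good purifier against each fixed mixture of classifiers and attacks. Thus, let $F\sim\lambda$ be a random classifier, and let $(X,Z)\sim P_f\in\mc D$ given $F=f$. Note that $F$ is independent of $X$, and that the law of $(X,Z)$ belongs to $\mc D$ by convexity.

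The purifier draws its own independent $F_1,\ldots,F_{3n}\sim\lambda$, and computes $G_j\sim q_{F_j}(\cdot|Z)$. It outputs $X'$ drawn from $\mu$ conditioned on $F_j(X')=G_j$ for all $j$, or an arbitrary point if this condition has probability zero.

Let $X''$ be drawn in the same way, but with the true values $F_j(X)$ in place of $G_j$. Since $\Pr[G_j\ne F_j(X)]\le\delta$, we can couple the two so that $\Pr[X'\ne X'']\le3n\delta$. Write $O:=(F_j,F_j(X))_{j\in[3n]}$. The triples $(O,F,X)$ and $(O,F,X'')$ have the same law. Hence, for any predictor $\psi$,
\begin{align}\label{eqn:gibbs}
\Pr[F(X')\ne F(X)]\le3n\delta+2\Pr[\psi(O,F)\ne F(X)].
\end{align}

To define $\psi$, split $O$ into three groups of size $n$. For each group $l$, let $\hat x_l$ be the first point of $\mc X$, in a fixed order, that is consistent with it. Let $\psi$ be a most frequent value among $F(\hat x_1),F(\hat x_2),F(\hat x_3)$.

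Condition on $X=x$. The functions $f\mapsto\mathbf 1[f(x')\ne f(x)]$, indexed by $x'\in\mc X$, form a binary class on $\mc H$. It has VC dimension at most $\kappa$ and contains the zero function. Each $\hat x_l$ selects a member consistent with the zero target, and $\psi$ can err only if at least two of these members equal $1$ at $F$. By Lemma~\ref{lem:maj}, the right side of~\eqref{eqn:gibbs} is at most $3n\delta+2c\kappa/n$. Taking $n=\lceil\sqrt{\kappa/\delta}\,\rceil$ gives $C=6+2c$.
\end{proof}

\begin{proof}[Proof of (b)]
For an integer $L\ge1$, let
\begin{align*}
M:=\max\{2,\lceil(L\delta)^{-1/2}\rceil\},
\end{align*}
and let $\Sigma$ be an alphabet of size $M^2L^2$. Set $\mc X:=[M]\times(\Sigma\cup\{*\})^L$ and $\mc Z:=[M]\times\Sigma^L$, with coordinates indexed from $0$ to $L$. To draw $X$, take a uniform element of $\mc Z$ and, with probability $1/M$, replace the symbol at one uniform position in $[L]$ by the blank $*$. An attack fills the blank with any symbol and changes nothing else.

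The family $\mc H$ has two kinds of members. For $j\in[M]$ and $i\in[L]$, let $f_{j,i}(x)$ equal $x_i$ if $x_0=j$, and $*$ otherwise. For $c\in\Sigma$, let $u_c(x)\in\{0,1\}$ indicate whether $c$ occurs among $x_1,\ldots,x_L$.

Applying $f_{j,i}$ directly to $Z$ errs only if $X_0=j$ and $X_i=*$. The constant $0$ errs for $u_c$ with probability at most $L/|\Sigma|$. Hence, every member has optimal robust error at most $1/(M^2L)\le\delta$.

Next, consider members and reference labels that realize all patterns. One pattern forces all of the chosen $u_c$ to equal $1$, so at most $L$ of them were chosen. One pattern forces all of the chosen $f_{j,i}$ to differ from $*$, so they share the same $j$, and at most $L$ of them were chosen. The dual dimension is therefore at most $2L$.

Fix a purifier. Let $\theta:=\Pr[X'_i\ne Z_i]$, where $Z\in\mc Z$ and $i\in[L]$ are independent and uniform, and $X'\sim\Pi(\cdot|Z)$. Attack $f_{j,i}$ by filling the blank uniformly at random. Then $Z$ is uniform and independent of whether and where a blank occurred. An error results if $X_0=j$, $X_i\ne*$, and $X'_i\ne Z_i$. Averaged over $(j,i)$, the error is at least
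\begin{align*}
\frac1M\Big(1-\frac1{ML}\Big)\theta\ge\frac{\theta}{2M}.
\end{align*}
Attack $u_c$ by filling the blank with $c$. For uniform $c$, again $Z$ is uniform and independent of the blank. An error results if there is a blank, the purifier keeps the symbol there, and $c$ does not occur in $X$. Averaged over $c$, the error is at least
\begin{align*}
\frac1M\Big(1-\theta-\frac{L}{|\Sigma|}\Big)\ge\frac{3/4-\theta}{M}.
\end{align*}
The larger of these two bounds is at least
\begin{align}\label{eqn:gadget}
\frac1{4M}\ge\frac18\min\{1,\sqrt{L\delta}\}.
\end{align}
Taking $L=\lfloor\kappa/2\rfloor\ge\kappa/3$ completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:dim}}\label{sec:dim}

\begin{proof}
Group the points of $\mathbb R^d$ according to which support points lie within distance $\epsilon$ of them. Let $\mc Z$ consist of one representative from each of these finitely many groups. Replacing $Z$ by its representative preserves the constraint, so it suffices to construct a purifier on $\mc Z$.

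Under $K_t$, the chain~\eqref{eqn:chain} gives $\|X-V\|\le(2t+1)\epsilon$. By the standard volume bound, the ball of this radius around $V$ is covered by at most $(4t+3)^d$ balls of radius $\epsilon$. Let $U$ be the representative of the center of one that contains $X$. Then the law of $(X,U)$ belongs to $\mc D$, and
\begin{align*}
R\le I(X;U)\le I(X;V)+H(U|V)\le I_t+d\log(4t+3).
\end{align*}
Substituting this into~\eqref{eqn:telescope} proves the first claim. The upper bound is trivial if $d\delta\ge1$. Otherwise, take $t=\lceil\sqrt{d\log(1/\delta)/\delta}\,\rceil$ in~\eqref{eqn:linear}, for which $\log(4t+3)=O(\log(1/\delta))$.

For the lower bound, scale so that $\epsilon=1$. Use the construction for Theorem~\ref{thm:family}(b), with
\begin{align*}
b:=\lceil\log_2(4/\delta^2)\rceil,\qquad
L:=\min\{\lfloor d/b\rfloor-1,\lfloor1/\delta\rfloor\}.
\end{align*}
Then $M\le|\Sigma|\le4L/\delta\le2^b$, so both $[M]$ and $\Sigma$ can be identified with subsets of $\{-1,1\}^b$. Embed $\mc X$ in $\mathbb R^d$ by doubling these vectors, sending $*$ to zero, and padding with zeros. Embed $\mc Z$ in the same way, without doubling.

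Both attacks then have $\ell_\infty$ size at most $1$. No attack of that size changes the sign of a nonzero coordinate, so the bounds on $\delta^*$ still hold. Extend each classifier to $\mathbb R^d$ through one fixed map $\mathbb R^d\to\mc X$ that inverts the embedding. Any purifier followed by this map is a purifier for the original construction, so~\eqref{eqn:gadget} applies.
\end{proof}

\section{Differences versus Guarantees for Smoothing and Diffusion}\label{sec:diffs}

Randomized smoothing~\cite{cohen} and its denoised variants~\cite{denoised,free} certify a radius around an input from the confidence of the smoothed classifier. The analysis in~\cite{diffpure} shows that diffusion brings clean and perturbed distributions together and bounds the reconstruction error, while~\cite{densepure} describes robust regions in terms of the data density. These results concern Gaussian noise, and they do not bound the robust error in terms of $\delta^*$. Such a bound requires noise that respects every robust task. The update~\eqref{eqn:update} obtains it by using only moves that the attacker could have made, and their reversals.

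The $\ell_\infty$ barriers of~\cite{blum,yang} concern certification by additive noise. Theorem~\ref{thm:converse} instead bounds the actual robust error of an arbitrary channel, which may be tailored to the data distribution and the perturbation constraint. Its random task and its attack do not depend on the purifier.

\end{document}
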